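# A Uniqueness Theorem for the Exact Path Kernel of Finite Classification Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell et al. (2023) write a classifier trained by finitely many gradient steps as an exact kernel machine. They leave open whether different training paths can give one model different kernels. We show that a trained tanh classifier determines its own training path. Consider a binary classifier of any depth, started with a zero output layer and trained with cross-entropy on $n$ points of $\mathbb R^d$. If its width exceeds $nd$, then for almost every initialization the trained function determines the training set, the initial weights, the number of steps, every minibatch and every step size, up to neuron symmetries. Step sizes may range over any fixed countable set, however large they are, and the number of epochs is unrestricted. The conclusion fails below width $nd$, without the zero output layer, and for ReLU networks of every width. The proof uses Ax's transcendence theorem to decouple the neurons along the training path.

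## 1 Introduction

This paper asks whether the kernel representation of a neural network belongs to the network itself. Domingos (2020) expressed models trained by gradient flow through a path kernel, and suggested that their weights store a superposition of the training examples. Bell et al. (2023) made the representation exact for finite steps. Their Exact Path Kernel (EPK) splits each prediction into contributions from individual training points.

These contributions are computed from a record of training. If another record produced the same classifier, it would give an equally exact explanation, possibly in terms of different data. Bell et al. raise this issue in their section on uniqueness. They pose the problem of finding two starting points with constant output that lead to the same final parameters and to different kernels.

There are good reasons to expect such pairs. A large gradient step is not an injective map, the initialization is unknown, and the number of possible minibatch sequences grows exponentially with training time. We show that uniqueness holds nonetheless. Its cause is the zero output layer, which Bell et al. use to make the bias of their kernel machine constant. If training is run backward from the final weights, all $m$ output weights must return to zero together. We prove that a false training set must satisfy $m$ independent conditions to achieve this, while it has only $nd$ coordinates to adjust.

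Our contributions are the following.

1. We prove that a deep tanh classifier of width $m>nd$ almost surely determines its entire training run, and hence its kernel, its support points and their coefficients (Theorem 3.5).
2. We answer the question of Bell et al. for tanh networks with a zero output layer. For a fixed training set and any width, almost every starting point admits no second path to the same parameters.
3. We show that uniqueness fails if $m<nd$, if the initial output layer is unconstrained, or if tanh is replaced by ReLU (Propositions 3.7–3.9).

These are identifiability results in exact arithmetic. We prove a stability estimate, but we give no efficient reconstruction algorithm.

## 2 Related Work

The neural tangent kernel (Jacot et al., 2018) is fixed by the architecture and the initialization law, so the present question does not arise for it. Path kernels depend on the run (Domingos, 2020; Chen et al., 2021; Bell et al., 2023; Guo et al., 2026), as do the related attribution scores of Pruthi et al. (2020). Thudi et al. (2022) showed that training records can be approximately forged using different minibatches.

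A generic tanh network is determined by its function, up to permutations and sign changes of neurons (Sussmann, 1992; Fefferman, 1994; Vlačić & Bölcskei, 2021). Finitely many evaluations suffice (Grohs & Trödler, 2026). These results recover the final weights. Our subject is the process that produced them.

Haim et al. (2022) reconstructed training examples from weights in experiments. Guarantees are known in several settings:

- a single gradient query (Wang et al., 2023);
- infinite width with known initialization (Loo et al., 2024);
- models linear in their parameters (Iurada et al., 2025; Tansley et al., 2026);
- KKT points of shallow polynomial networks (Shen et al., 2026);
- exact stationary points of a loss penalized toward known reference weights (Tansley & Cartis, 2026).

For fully trained networks, Iurada et al. observe experimentally that reconstruction begins when the last layer has about $nd$ parameters. We prove an identifiability threshold at that value, with no linearization, no stationarity and no knowledge of the hidden initialization. Section 3.5 compares the arguments.

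## 3 Theoretical Results

We aim to invert the map from training runs to trained functions. We first define both.

**Definition 3.1.** A *network* with input dimension $d$ and $L\ge1$ hidden layers of width $m$ computes

$$g^0=(x,1),\qquad z^l=V^lg^{l-1},\qquad h^l=\tanh z^l,\qquad g^l=(h^l,1),\qquad F_w(x)=a\cdot h^L .$$

Here $V^l=(W^l\,|\,b^l)$ includes the biases. The hidden weights are $u=(V^1,\dots,V^L)\in\mathbb R^p$, and $w=(u,a)$. The log-probability of the label $y\in\{\pm1\}$ is

$$f_w(x,y)=-\log\big(1+e^{-yF_w(x)}\big).$$

A *symmetry* permutes the neurons within each layer and negates the incoming and outgoing weights of some of them.

**Definition 3.2.** Fix a countable set $\mathcal E\subset[0,\infty)$ of step sizes, for example the nonnegative rationals. A *run* consists of

- a training list $S=((x_i,y_i))_{i\le n}$;
- a *schedule* $(\eta_{is})_{i\le n,\,0\le s<N}$ with entries in $\mathcal E$ and no zero row or column;
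- a starting point $u_0\in\mathbb R^p$.

Its weights are

$$w_0=(u_0,0),\qquad w_{s+1}=w_s+\sum_i\eta_{is}\nabla_wf_{w_s}(x_i,y_i).\tag{1}$$

Two runs are *equivalent* if they differ by a symmetry and a reindexing of the examples.

Full-batch gradient descent has $\eta_{is}=\varepsilon$. Minibatch training sets $\eta_{is}=0$ outside the batch.

**Definition 3.3** (Bell et al., 2023)**.** Let $\phi_{s,t}$ equal $\nabla_wf_{w_s}$ on training points and $\nabla_wf_{w_s+t(w_{s+1}-w_s)}$ on test points. The *exact path kernel* of step $s$ is $K_s(\cdot,\cdot)=\int_0^1\langle\phi_{s,t}(\cdot),\phi_{s,t}(\cdot)\rangle\,dt$.

In this notation their representation is

$$f_{w_N}(x,y)=-\log2+\sum_{s,i}\eta_{is}\,K_s\big((x,y),(x_i,y_i)\big).\tag{2}$$

For full-batch training it is a single kernel machine with kernel $\sum_sK_s$. Symmetries are orthogonal maps that preserve $F$ and the condition $a=0$. They therefore map runs to runs and preserve every term of (2).

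### 3.1 Uniqueness of Exact Path Kernels

An *evaluation* of a run is a pair $\alpha=(i,s)$ with $\eta_\alpha>0$. A subscript $\alpha$ denotes a quantity computed on $x_i$ with the weights $w_s$. The *residual* is

$$r_\alpha=\frac{y_i}{1+e^{y_iF_\alpha}}=\frac{y_i-\tanh(F_\alpha/2)}{2}.\tag{3}$$

It never vanishes and has the sign of $y_i$. Primes denote a second run.

**Lemma 3.4** (Cancellation)**.** *Consider two runs with fixed lists and schedules. Let their starting points $u_0,u_0'$ be analytic functions on an open ball $B\subset\mathbb R^{p-c}$, with $u_0$ an immersion. Suppose that, throughout $B$, their final hidden weights agree and their final output weights agree on a set $J_0$ of more than $c$ neurons.*

*Then some $j\in J_0$ has the following property. Group the evaluations of both runs into classes on which $(g^{L-1}_\alpha,z^L_{\alpha j})$ is the same function on $B$. All evaluations in a class $C$ have the same input, and*

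$$\sum_{\alpha\in C,\ \text{first run}}\eta_\alpha r_\alpha=\sum_{\alpha\in C,\ \text{second run}}\eta_\alpha r_\alpha\qquad\text{on }B.\tag{4}$$

A family of training lists has *dimension at most $k$* if it is a countable union of pieces of the following kind: the labels are fixed, and the inputs are analytic functions of at most $k$ real parameters ranging over an open set. The family of all lists with at most $n$ examples has dimension at most $nd$.

**Theorem 3.5** (Exact Kernel Uniqueness)**.** *Fix a list $S$ with $n$ distinct inputs and any schedule, and let $m>nd$. The following holds for Lebesgue almost every $u_0$.*

*Suppose a second run of the same architecture uses at most $n$ examples, and its trained function agrees with $F_{w_N}$ on a nonempty open set. Then the two runs are equivalent. In particular they have the same training set, schedule and kernels $K_s$.*

*If the second list is further restricted to a given family of dimension at most $k$, then $m>k$ suffices.*

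*Proof sketch.* The function determines the final weights up to symmetry. Suppose false training sets exist for a set of $u_0$ of positive measure. Then a single false set works on a submanifold of codimension at most $k<m$. Lemma 3.4 applies there. Since residuals have the sign of their labels, (4) forces every true example to occur in the false set.

To prove the lemma, we treat the exponentials of all preactivations and logits as algebraic variables. Ax's theorem allows at most $c$ independent relations among them and the initial weights, beyond those forced by linear relations among the exponents. In these variables we can shift the preactivations of one neuron while every residual stays fixed. Each neuron that violates (4) then uses up one of the $c$ relations.

Once the data agree, the same shifts show that a logit determines the total residual accumulated before it was computed. This total increases at every step, so it orders the evaluations and identifies the schedule. The full proof is in Appendices A.1–A.5. ∎

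**Remark 1.** Only the true starting point is assumed generic. The theorem holds with probability one under any initialization law with a density, at any scale. The second run may be chosen adversarially after $u_0$ is drawn. It may have any number of steps and may contain repeated inputs.

**Remark 2.** Taking $k=0$ answers the question of Bell et al. in this setting. For a fixed training set and any width, the starting points that admit a second path to the same final parameters form a null set (Proposition A.5).

### 3.2 Discussion

Prior knowledge lowers the required width. If all examples but one are known, as in the informed-adversary model of Balle et al. (2022), then $m>d$ suffices. If the inputs lie on a known analytic manifold of dimension $d_0$, then $m>nd_0$ suffices.

Finitely many predictions are also enough. Put $P=p+m+1$. For almost every choice of $2P+1$ inputs, two networks that agree on those inputs agree everywhere (Grohs & Trödler, 2026, Corollary 1.6).

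The dependence of the data on the final weights is stable in the following sense.

**Proposition 3.6** (Stability)**.** *Fix labels and a schedule, let $m>nd$, and write $X=(x_1,\dots,x_n)$. For almost every $(u_0,X)$ and every compact $\mathcal K\subset\mathbb R^{nd}$ there are $C,\delta>0$ with this property. If a run has the same schedule, inputs $X'\in\mathcal K$, and $\|w_N'-w_N\|\le\delta$, then after reindexing it has the same labels and*

$$\|X'-X\|+\|u_0'-u_0\|\le C\,\|w'_N-w_N\|.$$

We have no bound on $C$ or $\delta$. No fixed precision can distinguish all schedules, since arbitrarily long runs carry unboundedly many bits.

### 3.3 Other Optimization Schemes and More Classes

The recovery of the training set from the final weights (Proposition A.4) uses little about (1). It extends in three ways.

**Momentum.** Suppose each iterate is $w_0$ plus a fixed positive combination of earlier example gradients, as in heavy-ball training. The proof is unchanged once $\eta_\alpha$ in (4) denotes the coefficient of that gradient in $w_N$.

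**Real hyperparameters.** If the positive entries of the second schedule depend analytically on $k'$ unknown real parameters, these join the parameters of the second list. Width $m>nd+k'$ then suffices.

**Softmax outputs.** Apply Lemma 3.4 to the output weights of class $y_i$. The residual for that class is a rational function of the exponentials of the logits, and it is positive exactly on examples labelled $y_i$. These are the only properties of (3) used in Appendices A.2 and A.3.

### 3.4 Non-Uniqueness

The next three results are proved in Appendix A.6.

**Proposition 3.7** (Narrow networks)**.** *Fix labels and a schedule, and let $m<nd$. For almost every $(u_0,X)$, uncountably many different training sets produce exactly the weights $w_N$ from suitable starting points.*

For binary classification, this leaves only the width $m=nd$ undecided.

**Proposition 3.8** (Free output layer)**.** *If $a_0$ may be arbitrary, then every weight vector is the endpoint of (1) for every training list and every schedule.*

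Without a condition on the start, the weights therefore exclude no training set at all.

**Proposition 3.9** (ReLU networks)**.** *Replace tanh by ReLU, at any depth and width. Fix labels and a schedule, and multiply the schedule by $\varepsilon>0$. The following holds for almost every $(u_0,X,\varepsilon)$. If no hidden layer is entirely inactive at any evaluation, then every $X'$ near $X$ has a starting point, with zero output layer, from which training on $X'$ gives exactly the same function.*

The reason is that rescaling the last hidden neurons supplies $m$ free parameters, which absorb the $m$ conditions. Bell et al. pointed to continuous families of equivalent parameters as a source of ambiguity. Proposition 3.9 shows that, for binary ReLU classifiers, this ambiguity reaches the training points themselves.

### 3.5 Prior Work

The closest identifiability theorems are those of Tansley and Cartis (2026). They start from the stationarity equation

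$$w-\bar w=\sum_i\beta_i\nabla_wF_w(x_i),$$

in which the reference $\bar w$ is known and all gradients are taken at the observed weights. With this information they need less width than we do in the deep case, and they obtain a search procedure. They also show that the equation fails in general for unregularized training.

In our setting the gradients are taken at unknown intermediate weights. For $N=1$ this difficulty is absent, and the problem is close to the injectivity of neural moments proved by Amir et al. (2023). Their argument, like that of Sontag (2002), counts one condition per independent experiment. For $N>1$ the neurons are not independent experiments, because they interact through the residuals. Treating the residuals as further unknowns would make the required width grow with $nN$.

Ax's theorem removes this dependence on $N$. Using it to constrain intersections of unexpectedly large dimension is an established idea in Diophantine geometry (Zilber, 2002). To our knowledge its application to training paths is new.

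## 4 Conclusion and Outlook

For sufficiently wide tanh classifiers started with a zero output layer, the exact path kernel is a property of the trained function. The suggestion that a network stores its training examples holds literally here, and the network also stores the order and weight with which it saw them. For binary ReLU classifiers, the same representation describes a particular run and cannot be recovered from the function.

The proof relies on two features of the EPK setting. Finite steps give finitely many exponentials, and cross-entropy makes each residual a function of one of them. We do not know whether the theorem holds for gradient flow, for the squared loss, or for ReLU networks whose weights are observed. The main practical question is how the constants in Proposition 3.6 depend on training time, since that decides how much of this information survives rounding.

## A Appendix

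### A.1 Preliminaries

**Exponential coordinates.** Let $E$ be a finite set of real analytic functions on an open ball $B$. The additive group they generate modulo constants is finitely generated and torsion-free. Choose integer combinations $\xi_1,\dots,\xi_q$ of elements of $E$ that form a basis of this group.

Each $\psi\in E$ equals $\hat\psi(\xi)$ for a unique affine function $\hat\psi$ on $\mathbb R^q$ with integer slopes. Thus $\psi$ is constant, or equals $\pm\psi'$, exactly when the corresponding statement holds for $\hat\psi$ and $\hat\psi'$. Put

$$T=\mathbb R(e^{\xi_1},\dots,e^{\xi_q}).$$

This field contains $e^\psi$, $\tanh\psi$ and $\tanh(\psi/2)$ for every $\psi\in E$. All fields below lie in the fraction field of the analytic functions on $B$. Transcendence degrees are over $\mathbb R$.

We use the following case of Theorem 3 of Ax (1971).

> If real analytic functions $\xi_1,\dots,\xi_q$ on $B$ are linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{trdeg}\mathbb R(\xi,e^\xi)\ge q+\rho$, where $\rho$ is the generic rank of the Jacobian of $\xi$.

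**Lemma A.1.** *If $v$ is an analytic immersion of $B$ into a Euclidean space and $E\subset T(v)$, then $\operatorname{trdeg}T(v)\ge q+\dim B$.*

*Proof.* Extend $\xi$ by $b$ coordinates of $v$ to a $\mathbb Q$-basis, modulo constants, of the span of $\xi$ and the coordinates of $v$. The extended tuple has Jacobian rank $\dim B$. By Ax's theorem, it and its exponentials generate a field of transcendence degree at least $q+b+\dim B$. That field is contained in $T(v)$ with $b$ exponentials adjoined. ∎

**Lemma A.2** (cf. Sussmann, 1992)**.** *If $\lambda_1,\dots,\lambda_r$ are nonconstant real affine functions, pairwise distinct up to sign, then $1,\tanh\lambda_1,\dots,\tanh\lambda_r$ are linearly independent.*

*Proof.* Restrict to a generic line and use oddness. The functions become $\tanh(\sigma_kt+\beta_k)$, with $\sigma_k>0$ and distinct pairs $(\sigma_k,\beta_k)$. In a nontrivial relation, take a term with nonzero coefficient and largest $\sigma_k$. No other term of the relation has a pole at $t=(\mathrm i\pi/2-\beta_k)/\sigma_k$, which is a contradiction. ∎

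**Lemma A.3.** *Let $\mathcal X$ be an analytic subset of an open set in $\mathbb R^p\times\mathbb R^r$. If its projection to $\mathbb R^p$ is not null, then $\mathcal X$ contains the graph of an analytic map on a ball in $\mathbb R^p$.*

*Proof.* The set $\mathcal X$ is a countable union of analytic submanifolds (Bierstone & Milman, 1988). By Sard's theorem the projection is a submersion at some point of one of them. The implicit function theorem gives a local section. ∎

### A.2 Two Runs with the Same Endpoint Cancel

Take two runs over $B$ as in Lemma 3.4. Steps 1–4 use only that $c<m$ and that the final hidden weights agree. Throughout this subsection the second run is allowed to have no steps.

Let $E$ consist of all preactivations $z^l_{\alpha j}$ and all logits $F_\alpha$ of both runs. Define $\xi$ and $T$ as above.

**Step 1: the updates are triangular.** With sums over the evaluations at step $s$, backpropagation gives

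$$a_{s+1}-a_s=\sum_\alpha\eta_\alpha r_\alpha h^L_\alpha,\qquad V^l_{s+1}-V^l_s=\sum_\alpha\eta_\alpha\,\delta^l_\alpha\,(g^{l-1}_\alpha)^{\top},\tag{5}$$

where

$$\delta^L_\alpha=r_\alpha\big(1-(h^L_\alpha)^2\big)\odot a_s,\qquad \delta^l_\alpha=\big(1-(h^l_\alpha)^2\big)\odot(W^{l+1}_s)^{\top}\delta^{l+1}_\alpha .$$

All activations and residuals lie in $T$. Both output layers start at zero, so all output weights lie in $T$, and hence so do all logits.

Let $T_l=T(V_0^{l+1},\dots,V_0^L)$, using the initial weights of the first run. Thus $T_L=T$ and $T_0=T(u_0)$.

We claim that, at every step of either run, the layer-$l$ weights differ from $V^l_0$ by a matrix over $T_l$. Argue downward in $l$. By (5), an update of layer $l$ is a polynomial in elements of $T$ and in the weights of higher layers. By induction it lies in $T_l$. For the first run, sum the updates forward from $V_0^l$. For the second, sum them backward from the common final value. This proves the claim.

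Writing $V^l_{0,j}$ for row $j$ of $V_0^l$, we obtain

$$z^l_{\alpha j}\in V^l_{0,j}\cdot g^{l-1}_\alpha+T_l\tag{6}$$

for every evaluation of either run. In particular $E\subset T_0$.

**Step 2: free neurons.** Go through the coordinates of $u_0$, layer $L$ first and layer $1$ last. Keep a coordinate if it is transcendental over the field generated by $T$ and the coordinates already kept. This produces a transcendence basis of $T_0$ over $T$.

Let $c_1$ be the number of discarded coordinates, and write $\operatorname{trdeg}T=q-c_2$. Lemma A.1 gives $(q-c_2)+(p-c_1)\ge q+p-c$, that is,

$$c_1+c_2\le c.\tag{7}$$

Call a neuron *free* if its whole row was kept. Each layer has at most $c_1<m$ neurons that are not free.

For a free neuron $j$ of layer $l$, let $\partial^l_{jb}$ be the derivation of $T_0$ that kills $T$, sends $V^l_{0,jb}$ to $1$, and kills the other basis elements. It exists because derivations extend uniquely to algebraic extensions in characteristic zero. It also kills $T_l$, which is algebraic over the field generated by $T$ and the basis elements from higher layers. By (6), for all free neurons $j,j'$ of layer $l$,

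$$\partial^l_{jb}\,z^l_{\alpha j'}=\mathbf 1[j=j']\;g^{l-1}_{\alpha b},\qquad \partial^l_{jb}F_\alpha=0.\tag{8}$$

**Step 3: equal features have equal inputs.** Suppose $g^l_\alpha=g^l_\beta$ on $B$, with $l\ge1$. Then $z^l_\alpha=z^l_\beta$. Applying (8) to a free neuron of layer $l$ gives $g^{l-1}_\alpha=g^{l-1}_\beta$. Repeating the argument,

$$g^{L-1}_\alpha=g^{L-1}_\beta\text{ on }B\quad\Longrightarrow\quad g^l_\alpha=g^l_\beta\text{ on }B\text{ for all }0\le l\le L-1.\tag{9}$$

In particular, each class in Lemma 3.4 has a single input.

**Step 4: shifting neurons separately.** Let $\mathcal V\subset\mathbb C^q$ be the Zariski closure of $e^{\xi}(B)$. It is irreducible, of dimension $q-c_2$. Choose a point $\omega\in B$ such that

- $e^{\xi(\omega)}$ is a smooth point of $\mathcal V$;
- all the quotients of analytic functions $\partial^L_{jb}\xi_k$ have nonzero denominators at $\omega$;
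- for every $j$, distinct classes have distinct values of $(g^{L-1}_\alpha,z^L_{\alpha j})$ at $\omega$;
- for every $j$, each instance of (4) that holds at $\omega$ holds on all of $B$.

These conditions only require avoiding the zeros of finitely many nonzero analytic functions.

Let $J$ be a set of free neurons of layer $L$. For vectors $\zeta=(\zeta_j)_{j\in J}$, each of the same length as $g^{L-1}$, define

$$\Xi(\zeta)=\xi(\omega)+\sum_{j\in J}\sum_b\zeta_{jb}\,(\partial^L_{jb}\xi)(\omega).$$

Derivations are additive and kill constants. Hence (8) gives, for $j\in J$,

$$\hat F_\alpha(\Xi(\zeta))=F_\alpha(\omega),\qquad \hat z^L_{\alpha j}(\Xi(\zeta))=\lambda_{\alpha j}(\zeta_j):=z^L_{\alpha j}(\omega)+\zeta_j\cdot g^{L-1}_\alpha(\omega).\tag{10}$$

So along $\Xi$ the neurons of $J$ move independently and every residual stays fixed.

The last coordinate of $g^{L-1}_\alpha$ is $1$. Therefore the affine functions $\lambda_{\alpha j}$ are nonconstant, and those belonging to distinct classes are distinct up to sign.

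**Proof of Lemma 3.4.** Let $J$ be the set of free neurons in $J_0$. By (7), $|J|>c_2$. Put $\kappa_\alpha=\eta_\alpha$ in the first run and $\kappa_\alpha=-\eta_\alpha$ in the second. Equality of the final output weights says that

$$\sum_\alpha\kappa_\alpha r_\alpha\tanh z^L_{\alpha j}=0\quad\text{on }B,\qquad j\in J.$$

Express the left side through (3), $\hat F_\alpha$ and $\hat z^L_{\alpha j}$. It becomes a rational function of $e^\xi$ that is regular at all positive real points. It vanishes on $e^\xi(B)$, so it vanishes on $\mathcal V$ near $e^{\xi(\omega)}$. By (10), its value at $e^{\Xi(\zeta)}$ is

$$R_j(\zeta_j)=\sum_\alpha\kappa_\alpha r_\alpha(\omega)\tanh\lambda_{\alpha j}(\zeta_j).$$

Let $Y$ be the set of complex $\zeta$ near $0$ with $e^{\Xi(\zeta)}\in\mathcal V$. Near a smooth point, $\mathcal V$ is defined by $c_2$ holomorphic equations. Since $0\in Y$, the codimension of $Y$ at $0$ is at most $c_2$.

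On the other hand, $Y$ lies in the product $\prod_{j\in J}\{R_j=0\}$. The codimension of this product is at least the number of $j$ with $R_j\not\equiv0$. Since $|J|>c_2$, some $R_j$ vanishes identically.

For this $j$, Lemma A.2 gives $\sum_{\alpha\in C}\kappa_\alpha r_\alpha(\omega)=0$ for every class $C$. By the choice of $\omega$, (4) holds on $B$. ∎

### A.3 The Final Weights Determine the Training Set

**Proposition A.4.** *Fix a list $S$ with distinct inputs, a schedule, and a family of lists of dimension at most $k<m$. For almost every $u_0$, every run with a list $S'$ from this family and with final weights $w_N$ has $S\subset S'$.*

*Proof.* There are countably many schedules and pieces of the family, so fix one of each. Let $\theta$ be the parameter of the piece.

Consider the triples $(u_0,u_0',\theta)$ for which the final weights agree and some example of $S$ is missing from $S'(\theta)$. They form an analytic subset of an open set. Suppose its projection to $u_0$ is not null. By Lemma A.3, we can take $u_0'$ and $\theta$ to be analytic functions of $u_0$ on a ball.

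Shrink the ball so that $\theta$ has constant rank $c\le k$. Parametrize part of one level set of $\theta$ by a ball $B\subset\mathbb R^{p-c}$. On $B$ the second list is fixed. Lemma 3.4 applies, with $J_0$ the whole last hidden layer.

Take an evaluation of any example $(x_i,y_i)$ of $S$, and let $C$ be its class. Every member of $C$ has input $x_i$. The inputs of $S$ are distinct, so the left side of (4) is nonzero and has sign $y_i$. Some term on the right side therefore has sign $y_i$. That term comes from an example of $S'$ with input $x_i$ and label $y_i$. So no example is missing, which is a contradiction. ∎

### A.4 The Final Weights Determine the Path

**Proposition A.5.** *Fix a list $S$ with distinct inputs and a schedule $\eta$, at any width. For almost every $u_0$, every run on $S$ with final weights $w_N$ has schedule $\eta$ and starting point $u_0$.*

*Proof.* Fix one of the countably many schedules $\eta'$. By Lemma A.3 it suffices to prove the following: if $u_0'$ is an analytic function of $u_0$ on a ball $B\subset\mathbb R^p$ and the final weights agree on $B$, then $\eta'=\eta$ and $u_0'=u_0$ on $B$.

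We use Appendix A.2 with $c=0$. By (7), every neuron is free and the $e^{\xi_k}$ are algebraically independent. Hence every rational identity in $e^\xi$ that holds on $B$ holds identically in $\xi\in\mathbb R^q$.

For an evaluation $\alpha$, write $\gamma\prec\alpha$ if $\gamma$ occurs at an earlier step of the same run. Define

$$M(\alpha)=\sum_{\gamma\prec\alpha}\eta_\gamma\,|r_\gamma(\omega)|.$$

Within a run, $M$ depends only on the step. It vanishes at step $0$ and is strictly increasing.

Fix a neuron $j$ of layer $L$. Lemma 3.4 with $J_0=\{j\}$ gives (4) for its classes. Each class belongs to a single example. So its residuals share one sign, and it contains at most one evaluation from each step of each run.

**Claim.** *If $F_\alpha$ is constant on $B$, then $\alpha$ is at step $0$. If $\alpha$ and $\beta$ lie in one class and $F_\alpha=\pm F_\beta$ on $B$, then $M(\alpha)=M(\beta)$.*

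By (5),

$$F_\alpha=\sum_{j'=1}^m\tanh z^L_{\alpha j'}\sum_{\gamma\prec\alpha}\eta_\gamma r_\gamma\tanh z^L_{\gamma j'}.\tag{11}$$

Substitute (11) into $F_\alpha=\pm F_\beta$, and write the residuals through (3). The result is a rational identity in $e^\xi$, so it holds at $\xi=\Xi(\zeta)$. Take $J$ to be the whole layer and set $\zeta_{j'}=0$ for $j'\ne j$. By (10), the terms with $j'\neq j$ do not depend on $\zeta_j$. Put

$$A_\alpha=\sum_{\gamma\prec\alpha}\eta_\gamma r_\gamma(\omega)\tanh\lambda_{\gamma j}.$$

Since $\lambda_{\alpha j}=\lambda_{\beta j}$, the product

$$(A_\alpha\mp A_\beta)\,\tanh\lambda_{\alpha j}$$

is constant in $\zeta_j$. Its second factor has a real zero, so the constant is $0$. Hence $A_\alpha=\pm A_\beta$.

By Lemma A.2, the coefficients of $A_\alpha$ and $A_\beta$ on each class have the same absolute value. Terms within a class share a sign, so summing these absolute values gives $M(\alpha)=M(\beta)$.

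If $F_\alpha$ is constant, the same argument gives $A_\alpha=0$, and so $M(\alpha)=0$. This proves the claim.

**Matching the steps.** By (3), equation (4) is a linear relation among $1$ and the functions $\tanh(F_\alpha/2)$ with $\alpha\in C$. It therefore also holds among $1$ and the functions $\tanh(\hat F_\alpha/2)$ on $\mathbb R^q$. By the claim, the logits that one run contributes to $C$ at steps $s\ge1$ are nonconstant and pairwise distinct up to sign.

Lemma A.2 now pairs each such evaluation $\alpha$, from either run, with exactly one evaluation $\beta\in C$ of the other run, such that $F_\beta=\pm F_\alpha$ and

$$\eta_\alpha\tanh(F_\alpha/2)=\eta_\beta\tanh(F_\beta/2).$$

Both coefficients are positive, so $F_\alpha=F_\beta$ and $\eta_\alpha=\eta_\beta$. The claim gives $M(\alpha)=M(\beta)$.

Thus $M$ takes the same set of positive values in both runs. Since it is strictly increasing in each, $N'=N$ and paired evaluations occur at the same step.

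Remove the paired terms from (4). Each class retains at most one term per run, from step $0$, where $r_\alpha=y_i/2$. These terms must match as well. Hence $\eta'=\eta$, and the evaluations $(i,s)$ of the two runs lie in the same class and have the same residual.

**Recovering the start.** The neuron $j$ was arbitrary. Together with (9), this shows that the two runs have the same activations at every evaluation. By (5) they have the same output weights at every step, and therefore the same updates of layer $L$. Their final weights agree, so layer $L$ agrees at every step. Applying the same reasoning to layers $L-1,\dots,1$ in turn gives $u_0'=u_0$. ∎

### A.5 The Function Determines the Final Weights

Following Vlačić and Bölcskei (2021), call $w$ *regular* if

- the rows of each $W^l$ are nonzero;
- the rows of each $V^l$ are pairwise distinct up to sign;
- the columns of $W^2,\dots,W^L$ and the entries of $a$ are nonzero.

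The next lemma is essentially their identifiability theorem. We include a short proof because our second network need not be regular.

**Lemma A.6.** *If $w$ is regular, $w'$ has the same architecture, and $F_{w'}=F_w$ on an open ball $B\subset\mathbb R^d$, then $w'$ and $w$ differ by a symmetry.*

*Proof.* Let $E$ consist of the preactivations of both networks, as functions of $x\in B$. Lemma A.1 with $v=x$ shows that the $e^{\xi_k}$ are algebraically independent. So Lemma A.2 applies to any collection of preactivations that are nonconstant and pairwise distinct up to sign. By induction upward and regularity, the preactivations in each layer of $w$ form such a collection.

Suppose an affine map of $h^l$ with no zero column equals an affine map of $h'^l$. By independence, each $z^l_j$ equals some $z'^l_{j'}$ up to sign. Both layers have $m$ neurons, so this correspondence is a bijection. After a symmetry we have $z'^l=z^l$, and by independence the two affine maps coincide.

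Apply this first to $F_w=F_{w'}$, then to $z^L=z'^L$, and continue downward. Finally $z^1=z'^1$ gives $V^1=V'^1$. ∎

Trained networks form a null set in weight space, so their regularity requires proof.

**Lemma A.7.** *For a list with distinct inputs and any schedule, $w_N$ is regular for almost every $u_0$.*

*Proof.* By analyticity it suffices to show that no regularity condition fails identically. Use Appendix A.2 with $c=0$, taking as the second run the one that starts at $u_N$ and makes no steps.

The entries of $V^l_0$ are algebraically independent over $T_l$, and $V_N^l-V_0^l$ has entries in $T_l$. So no nonzero linear function of $V^l_N$ vanishes identically. This covers the conditions on the hidden weights.

If the output weight $a_{N,j}$ vanished identically, Lemma 3.4 would apply with $J_0=\{j\}$. Equation (4) would then equate a nonempty sum of terms of one sign to zero, which is impossible. ∎

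**Proof of Theorem 3.5.** Exclude the null sets of Propositions A.4 and A.5 and Lemma A.7. By Lemma A.6, after a symmetry the second run ends at $w_N$. Proposition A.4 gives $S\subset S'$. Since $S'$ has at most $n$ entries, it is a reindexing of $S$. Proposition A.5 then identifies the schedule and the starting point. ∎

### A.6 When Is the Kernel Machine Not Unique?

For fixed labels and schedule, write $\Psi(u_0,X)=w_N$. This is an analytic map from $\mathbb R^{p+nd}$ to $\mathbb R^{p+m}$.

**Proof of Proposition 3.7.** The map $\Psi$ has locally constant rank on an open set of full measure. Near a point of this set, its fiber is a connected manifold of dimension at least $nd-m>0$.

By Proposition A.5 and Fubini's theorem, almost every $(u_0,X)$ is the only point of its fiber with inputs $X$. So the inputs are not constant on the local fiber, and by connectedness they take uncountably many values. ∎

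**Proof of Proposition 3.8.** It suffices to show that each step $w\mapsto w+G(w)$ of (1) is onto. Activations and residuals are bounded by $1$. By (5), the output component of $G$ is bounded, and its layer-$l$ component is bounded in terms of $a,V^{l+1},\dots,V^L$ alone.

Given a target $w^+$, choose closed balls about its components, from the output layer downward. Take each radius large enough to bound the corresponding component of $G$ when the higher layers lie in the balls already chosen. The map $w\mapsto w^+-G(w)$ sends the product of these balls into itself. Brouwer's theorem gives a fixed point, which is a preimage of $w^+$. ∎

**Proof of Proposition 3.9.** Fix one of the finitely many activation patterns $\chi^l_{\alpha j}\in\{0,1\}$ in which no layer is entirely inactive. Run the recursion with each activation replaced by $\chi z$ and its derivative by $\chi$. All quantities are then analytic in $(u_0,X,\varepsilon)$, including at $\varepsilon=0$. No preactivation vanishes identically, since at $\varepsilon=0$ it depends on its own bias.

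Let $J$ be the set of last-layer neurons that are active at some evaluation. The other output weights remain zero. Write $v_j$ for row $j$ of $V^L$. For $j\in J$, the function $a_{N,j}/\varepsilon$ is analytic. At $\varepsilon=0$ it equals $v_{0,j}\cdot\mu_j$, where

$$\mu_j=\tfrac12\sum_{\alpha=(i,s)}\eta_\alpha\,\chi^L_{\alpha j}\,y_i\,g^{L-1}_\alpha .$$

The vector $\mu_j$ depends only on $X$ and the initial lower layers.

It is not identically zero. To see this, take $\alpha=(i,s)$ with $\chi^L_{\alpha j}=1$, and give all lower weights positive values. Then $y_i\,\partial\mu_j/\partial x_i$ is a sum of nonnegative matrices. The summand for $\alpha$ is nonzero, because every layer has an active neuron at $\alpha$.

Let $\Theta\in\mathbb R^p$ be obtained from $u_N$ by replacing $v_{N,j}$ with $a_{N,j}v_{N,j}/\varepsilon$ for each $j\in J$. At $\varepsilon=0$, the Jacobian $\partial\Theta/\partial u_0$ is block triangular, with determinant

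$$\prod_{j\in J}2\,(v_{0,j}\cdot\mu_j)^{\dim v_j}\not\equiv0 .$$

So, outside a null set of $(u_0,X,\varepsilon)$, the Jacobian is invertible and all preactivations and all $a_{N,j}$ with $j\in J$ are nonzero. Exclude this null set for every pattern.

Now use the pattern of the actual run. Nearby runs have the same pattern and the same signs of the $a_{N,j}$. For each $X'$ near $X$, the implicit function theorem gives a nearby $u_0'$ with the same value of $\Theta$. By positive homogeneity of ReLU, the trained function depends only on $\Theta$, $\varepsilon$ and these signs. ∎

### A.7 Stability

**Proof of Proposition 3.6.** By Propositions A.4 and A.5, for distinct inputs and almost every $u_0$, the fiber of $\Psi$ through $(u_0,X)$ is finite. The constant rank theorem then forces the generic rank of $\Psi$ to be $p+nd$. So almost every $(u_0,X)$ satisfies the conclusions of both propositions and has a neighborhood on which $\Psi$ is bi-Lipschitz onto its image. Fix such a point.

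Consider a sequence of runs with the given schedule, inputs in $\mathcal K$, and final weights tending to $w_N$. The layerwise bounds in the proof of Proposition 3.8, applied backward from the final weights, show that their starting points are bounded. Every limit point of the sequence is a run that ends at $w_N$. By Propositions A.4 and A.5, it is a reindexing of the true run.

Hence, for small enough $\delta$, every run in the statement has, after reindexing, the true labels and schedule and lies in the bi-Lipschitz neighborhood. The estimate follows. ∎
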